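# Minority games with evolving capitals: absorbing states and power-law tails of standardised returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galla and Zhang asked whether the fat-tailed returns of the Minority Game with evolving capitals and one strategy per agent are a transient or a finite-size effect. We answer this for the efficient phase of the on-line game, with random information, unit initial capitals, and an invested fraction of capital below an explicit threshold. The price converges almost surely, so the raw returns are transient. Their fat tails, however, survive division by the conditional volatility, in the long-time limit followed by the thermodynamic limit. Every limiting histogram of these standardised returns has second moment one and is a mixture of stationary laws of an explicit effective process. Its tail is bounded below by a power law. When the number α of information patterns per agent is small, the mixture reduces to a single law and we determine its tail exponent exactly. The exponent exceeds two and tends to two as α → 0.

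## 1. Introduction

The Minority Game (MG) [1] owes its place among market models to the fact that its phase diagram can be calculated [2]. Much of the later work has tried to keep this property while reproducing the fat-tailed returns of real markets. In grand-canonical games agents may abstain, and Challet and Marsili [3] traced the resulting anomalous fluctuations to finite-size effects near a critical line. In games with dynamical capitals agents reinvest their gains. Challet, Chessa, Marsili and Zhang [4] simulated such a game, and found an absorbing phase and fat tails near its boundary.

Galla and Zhang [5] reduced the second model to one strategy per agent. They solved its batch version by generating functionals and located the transition at $\alpha_c=(1-p)/2$, where $p$ is the fraction of producers. Their on-line simulations gave non-Gaussian returns throughout the efficient phase $\alpha<\alpha_c$. They left open whether this is a finite-size or a transient effect. Later simulations with dynamical capitals at the critical point found heavy but exponentially truncated tails [6].

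The purpose of this paper is to answer the question in the efficient phase, for invested fractions $\varepsilon$ below an explicit threshold. We first prove that the price converges (Theorem 1). The meaningful long-time observable is therefore the return divided by its conditional volatility. Heavy tails that survive this standardisation are themselves a stylised fact of real data [7]. We let time and then the number of agents tend to infinity, and describe all limits of the resulting histogram (Theorem 2). Each has a tail at least as heavy as a power law. For small $\alpha$ we obtain the exact exponent, and the kurtosis is infinite (Theorem 3).

The mechanism is simple. The market removes mispricings at an exponential rate $\gamma$, but it cannot fully correct a pattern that does not occur. An absence of duration $t$ has probability $e^{-t}$ and leaves a relative mispricing of order $e^{\gamma t}$. Power laws of this type are familiar from [8, 9]. Patzelt and Pawelzik [10] linked large returns to long-absent patterns in simulations of a related model, although they reported Gaussian returns when information is drawn uniformly, as it is here.

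The closest analytical work concerns stochastic gradient descent. Paquette et al. [11] derived a Volterra equation for the loss in least squares, together with the decay rate called $\gamma_*$ below. Fan and Wang [12] derived Poisson-driven mean-field equations. Both send the system size to infinity on a bounded time horizon. The opposite order of limits requires control of all stationary states of the finite system. In particular, we must exclude states in which a few patterns carry the volatility.

## 2. The on-line game with dynamical capitals

### 2.1 Model

There are $N$ agents and $P=\alpha N$ information patterns. Agent $i$ holds a strategy $a_i\in\{-1,1\}^P$, and all entries are independent fair signs. The first $n=(1-p)N$ agents are speculators and the rest are producers, with $0<p<1$. All agents start with unit capital, and the producers keep it.

Let $a$ be the $P\times n$ matrix of the speculators' strategies, and $b$ the sum of the producers' strategies. For speculator capitals $c$, the vector of excess demands and the volume are, up to a common factor,
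$$A(c)=ac+b,\qquad V(c)=\sum_{i\le n}c_i+pN .$$
In round $t$ a pattern $\mu(t)$ is drawn uniformly and independently. For a fixed $\varepsilon\in(0,1)$, the dynamics of [5] is
$$r(t)=\frac{A^{\mu(t)}(t)}{V(t)},\qquad c_i(t+1)=c_i(t)\big[1-\varepsilon a_i^{\mu(t)}r(t)\big].\tag{1}$$
The return $r(t)$ is the increment of the log-price. Its conditional mean square given the past, and the standardised return, are
$$\sigma(t)^2=\frac{|A(t)|^2}{PV(t)^2},\qquad \hat r(t)=\frac{r(t)}{\sigma(t)}.\tag{2}$$

Put $\delta=P/n$, so that $\alpha<\alpha_c$ means $\delta<1/2$. In that case let $g$ be a standard Gaussian, define $\tau>0$ by $\mathbb P(g>\tau)=\delta$, and set
$$w_j=\mathbb E(g-\tau)_+^j,\qquad v_*=\sqrt{p(1-p)w_1/\tau},\qquad \varepsilon_0=\frac{2p}{2p+v_*}.$$
Our standing assumption in the efficient phase is
$$0<\alpha<\alpha_c,\qquad 0<\varepsilon<\varepsilon_0.\tag{A}$$
At the values $p=0.5$, $\alpha=0.2$ simulated in [5], $\varepsilon_0\approx0.65$. The threshold tends to one as $\alpha\to0$ and to zero as $\alpha\to\alpha_c$.

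Throughout, $\kappa$ and $C$ are positive constants independent of $N$, which may change from line to line. "With high probability" refers to the draw of the strategies as $N\to\infty$. A set $S$ of patterns used as a subscript selects the corresponding rows or coordinates.

### 2.2 Phase transition and absorbing states

We need two known results on matrices of independent signs.

First, an $m\times k$ sign matrix has norm at most $C(\sqrt m+\sqrt k+t)$ outside probability $e^{-t^2}$. If $m\ge3k/2$, its least singular value exceeds $\kappa\sqrt m$ outside probability $e^{-\kappa m}$ [13]. For $\alpha<\alpha_c$, union bounds then give, with high probability,
$$\|a\|\le C\sqrt n,\qquad \sum_{i\notin J}(a_i\cdot\theta)^2\ge\kappa n|\theta|^2,\qquad |a_{S^c}y|^2\ge\kappa n|y|^2\tag{3}$$
for all $\theta\in\mathbb R^P$, all sets with $|J|,|S|\le\kappa n$, and all $y$ supported on $J$. If $J$ indexes the $\kappa n$ largest values of $|a_i\cdot\theta|$, the remaining values are at most $C|\theta|$. Hence also
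$$\sum_i|a_i\cdot\theta|\ge\kappa n|\theta|.\tag{4}$$

Second, let $B$ be the full $P\times N$ strategy matrix and $T$ a closed subset of the unit ball. With $\mathbf g$ a standard Gaussian vector, put $\mathcal W(T)=\mathbb E\min_{y\in T}(\sqrt P|y|+\mathbf g\cdot y)$. Oymak and Tropp [14, Theorem 9.1] prove that, with high probability,
$$\min_{y\in T}|By|\ge\mathcal W(T)_+-o(\sqrt N),\quad\text{with equality up to }o(\sqrt N)\text{ if }T\text{ is convex}.\tag{5}$$

**Lemma 1.** *Let $\alpha<\alpha_c$ and $v>v_*$. With high probability there is $x\in[\kappa,C]^n$ with $A(x)=0$ and $\sum_ix_i\le vN$.*

*Proof.* Take $x_i=\chi(-g_i-\tau)_+$ with a constant $\chi>0$, and let $y=(x,1,\dots,1)$. Since $\mathbb E\,g(g-\tau)_+=\delta=w_2+\tau w_1$,
$$\sqrt P|y|+\mathbf g\cdot y=\sqrt{\delta n(n\chi^2w_2+pN)}-n\chi\delta+o(N).$$
This is negative and of order $N$ when $n\chi^2\tau w_1>pN$, that is, when $\sum_i x_i/N$ tends to a number above $v_*$. Clipping $x$ to a sufficiently wide interval $[\kappa,C]$ preserves this.

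Fix $v'\in(v_*,v)$ and apply (5) to the rescaled convex set defined by $x\in[\kappa,C]^n$ and $\sum_i x_i\le v'N$. We obtain an $x'$ in this set with $|A(x')|=o(N)$. The same argument without producers gives $x''\in[\kappa,C]^n$ with $|ax''|=o(N)$. For unit $\theta$, (4) now implies
$$2\sum_ix_i''(a_i\cdot\theta)_+=\sum_ix_i''|a_i\cdot\theta|+o(N)\ge\kappa N .$$
The support function of $a[0,1]^n$ is $\sum_i(a_i\cdot\theta)_+$, so this set contains the centred ball of radius $\kappa N$. The error $A(x')$ can therefore be removed by adding $o(1)$ to each coordinate of $x'$. ∎

**Theorem 1.** *The following hold with high probability.*

*(i) If $\alpha>\alpha_c$, then $\sigma(t)^2\ge\kappa/N$ for all $t$.*

*(ii) Under (A), $\sum_tr(t)^2\le C$ for every sequence of patterns. Almost surely the price converges, and the capitals converge to a positive vector $c$ with $A(c)=0$.*

*Proof.* For (i), let $T$ consist of the nonnegative unit vectors with equal producer coordinates. Then $\mathcal W(T)=\sqrt P-\sqrt{n/2}+o(\sqrt N)$. By (5), every $c\ge0$ satisfies $|A(c)|\ge\kappa\sqrt N|(c,1,\dots,1)|\ge\kappa V(c)$.

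For (ii) we use relative entropy, as is usual for multiplicative updates [15]. By (A) we can choose $v>v_*$ with $\varepsilon v<2p(1-\varepsilon)$. Take $x$ from Lemma 1 and put
$$D(c)=\sum_i\big[c_i-x_i-x_i\log(c_i/x_i)\big]\ge0.$$
Let $\psi(y)=-y-\log(1-y)$, which is at most $y^2/(2(1-|y|))$. Since $\sum_ia_i^\mu(c_i-x_i)=A^\mu(c)$, one round changes $D$ by
$$-\varepsilon r^2V+\sum_ix_i\psi(\varepsilon a_i^\mu r)\le-\varepsilon r^2N\Big[p-\frac{\varepsilon v}{2(1-\varepsilon)}\Big].$$
Initially $D\le CN$. Hence $\sum_t r(t)^2\le C$, and $c(t)$ stays in a compact subset of the open orthant. Taking expectations gives $\sum_t\sigma(t)^2<\infty$, so $A(t)\to0$ almost surely.

For a sign $s$ we have $\log(1-sy)=\frac12\log(1-y^2)-s\operatorname{artanh}y$. Therefore
$$c_i(t)=e^{-\ell(t)-a_i\cdot\theta(t)}.\tag{6}$$
Here $\ell(t)=-\frac12\sum_{t'<t}\log(1-\varepsilon^2r(t')^2)$ increases to a limit $\ell\le C$, and $\theta^\mu(t)$ is the sum of $\operatorname{artanh}(\varepsilon r)$ over past occurrences of $\mu$. A similar representation appears in [16].

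The sequence $\theta(t)$ is bounded. Each of its limit points is a critical point of the strictly convex function
$$\Psi_\ell(\theta)=\sum_ie^{-\ell-a_i\cdot\theta}-b\cdot\theta,$$
whose gradient is $-A$. Thus $\theta(t)$ converges. Finally, $\sum_\mu\theta^\mu(t)$ differs from $\varepsilon\sum_{t'<t}r(t')$ by an absolutely convergent series. ∎

### 2.3 The interaction matrix at the absorbing state

Equation (1) gives exactly
$$A(t+1)=A(t)-K(t)e_{\mu(t)}A^{\mu(t)}(t),\qquad K(t)=\frac{\varepsilon}{V(t)}\,a\operatorname{diag}(c(t))\,a^T.\tag{7}$$
Each step has determinant $1-K_{\mu\mu}(t)\ge1-\varepsilon$. So $\hat r(t)$ is defined for all $t$ provided $A(0)\ne0$, which holds with high probability.

Under (A), $K(t)$ converges to a matrix $K$ that depends on the run only through $\ell$. Its weights $c_i$ are correlated with $a$, so its properties need proof. Let $\mathcal C$ denote the continuous functions on $[0,\infty]$.

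**Proposition 1.** *Assume (A). There are sets $\Omega_N$ of strategy assignments, of probability tending to one, with the following property. Every sequence of assignments in $\Omega_N$ and values $\ell\in[0,C]$ has a subsequence along which:*

*(K1) The common diagonal entry of $K$ tends to some $\omega\in(0,1)$, the least eigenvalue tends to some $\lambda_1\ge\kappa$, and $\max_\mu|Ke_\mu|\le C$.*

*(K2) The spectral distribution tends to a law $\rho$ that is not a point mass. Writing $\langle f\rangle=\int f\,d\rho$, for $f\in\mathcal C$ we have*
$$\lim_{\beta\to0}\limsup_N\max_{|S|\le\beta P}\|f(K)_{SS}-\langle f\rangle I\|=0.$$

*(K3) For $f_1,f_2\in\mathcal C$, uniformly in $y\in[-1,1]^P$,*
$$\frac1P\sum_\mu\Big|\sum_{\nu\ne\mu}f_1(K)_{\mu\nu}f_2(K)_{\mu\nu}y_\nu-\operatorname{Cov}_\rho(f_1,f_2)\frac1P\sum_\nu y_\nu\Big|\to0.$$

*Moreover, if $d$ has the limiting empirical law of $\varepsilon nc_i/V$, then for $z$ below the support of $\rho$ the function $m(z)=\langle(\lambda-z)^{-1}\rangle$ satisfies the Marchenko–Pastur equation*
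$$1+zm=\mathbb E\frac{dm}{1+\delta dm}.\tag{8}$$

*Proof.* We prove each estimate at a fixed accuracy with high probability. A diagonal choice then gives $\Omega_N$.

*Step 1: bounds on the capitals.* For $|S|\le\kappa n$, let $\theta^S$ minimise $\Psi_\ell$ subject to $\theta_S=0$, and let $c^S$ be the corresponding capitals (6). They depend only on the rows outside $S$, and $c^\emptyset=c$. With $x$ from Lemma 1,
$$\Psi_\ell(\theta)=\sum_i\big(e^{-\ell-a_i\cdot\theta}+x_i\,a_i\cdot\theta\big)\ge\kappa\sum_i|a_i\cdot\theta|-Cn.$$
Since $\Psi_\ell(\theta^S)\le\Psi_\ell(0)\le n$, we obtain from (4)
$$|\theta^S|\le C,\qquad\sum_i\big(c_i^S+|\log c_i^S|\big)\le Cn.\tag{9}$$

Split $c^S-x$ into its $\kappa n$ coordinates of largest modulus and the rest. By (9) the second part has bounded entries. Since $a_{S^c}(c^S-x)=0$, (3) bounds the norm of the first part by a constant times that of the second. Thus
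$$|c^S|^2\le Cn.\tag{10}$$

By (9), all but $\kappa n$ of the capitals are bounded below, so (3) gives $K\succeq\kappa I$. Also $K_{\mu\mu}=\varepsilon\sum_ic_i/V\le\varepsilon$ and $|Ke_\mu|\le\|a\||c|/V\le C$. This proves (K1).

*Step 2: removing a few patterns.* Let $|S|\le\beta P$. Let $\ell'$ be the nearest multiple of $1/N$ to $\ell$, and let $c'=c^S$ be computed at $\ell'$. From (6), $A(c)=0$ and $A_{S^c}(c')=0$, we get
$$\sum_i(c_i-c_i')\log\frac{c_i}{c_i'}=\theta_S\cdot A_S(c')-(\ell-\ell')\sum_i(c_i-c_i').\tag{11}$$
Given $c'$ satisfying (10), the entries of $A_S(c')$ are independent and sub-Gaussian on the scale $\sqrt N$. A union bound over $S$ and $\ell'$ therefore bounds (11) by $CN\sqrt{\beta\log(e/\beta)}$.

Fix a large $L$. Let $J_0=\{i:c_i'\notin[e^{-L^2},L]\}$. This set is determined by $c'$, and it has at most $Cn/L^2$ elements by (9) and (10). Let $J_1$ consist of the other indices with $|\log(c_i/c_i')|>1/L$. By (11), $|J_1|/n\to0$ as $\beta\to0$ at fixed $L$. Put $J=J_0\cup J_1$.

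*Step 3: proof of (K2).* It suffices to treat $f=(\lambda+z)^{-1}$ with $z>0$, since these functions and the constants span a dense subspace of $\mathcal C$. Resolvents are locally Lipschitz in $z$, so we may absorb the factor $\varepsilon n/V$ and take $K=\hat a\operatorname{diag}(c)\hat a^T$ with $\hat a=a/\sqrt n$. The Schur complement formula reads
$$\big([(K+z)^{-1}]_{SS}\big)^{-1}=z+\hat a_S\Sigma(c)\hat a_S^T,\qquad y\cdot\Sigma(c)y=\min_w\Big[\sum_ic_i(y+\hat a_{S^c}^Tw)_i^2+z|w|^2\Big].$$
Define $\Sigma^-$ and $\Sigma^+$ by using the weights $c'$ outside $J$, and respectively $0$ and $\infty$ on $J$. Then
$$e^{-1/L}\Sigma^-\preceq\Sigma(c)\preceq e^{1/L}\Sigma^+ .$$

By (3), some $w$ with $|w|\le C|y|$ makes all terms in $J$ vanish, so $\|\Sigma^+\|\le CL$. The two forms agree whenever the minimiser for $\Sigma^-$ makes those terms vanish, which imposes $|J|$ linear conditions on $y$. Thus $\Sigma^+-\Sigma^-$ has rank at most $|J|$, and its trace is at most $Cn/L$ for small $\beta$. Also $\operatorname{tr}\Sigma^-\le\sum_i c_i'\le Cn$.

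For fixed $(S,J_1,\ell')$, the matrices $\Sigma^\pm$ are independent of $a_S$. For a fixed unit vector $v$, the vector $\hat a_S^Tv$ has independent sub-Gaussian entries of variance $1/n$. When $\|\Sigma^\pm\|\le CL$, the Hanson–Wright inequality [17] gives
$$\big|v\cdot\hat a_S\Sigma^\pm\hat a_S^Tv-n^{-1}\operatorname{tr}\Sigma^\pm\big|\le1/L$$
outside probability $2e^{-\kappa n/L^4}$. For small enough $\beta$ this beats the number of choices of $S$, $J_1$, $\ell'$ and a point $v$ in a net.

Hence $[(K+z)^{-1}]_{SS}$ is within $C/L$ of a multiple of the identity for every $|S|\le\beta P$. Taking $|S|=2$ shows that all diagonal entries nearly agree. The multiple is therefore close to the normalised trace.

*Step 4: proof of (K3) and (8).* Truncating the weights $d_i=\varepsilon nc_i/V$ at $L$ changes $K$ by a matrix of rank at most $Cn/L^2$. This has negligible effect on normalised traces of resolvent products as $L\to\infty$, and hence on those of functions in $\mathcal C$. By polynomial approximation it is then enough to study
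$$F(a)=P^{-1}\operatorname{tr}\big[D_1(\hat aD_0\hat a^T)^jD_2(\hat aD_0\hat a^T)^k\big]$$
for bounded diagonal matrices $D_0\succeq0$, $D_1$ and $D_2$.

For deterministic diagonal matrices, $K=\hat aD_0\hat a^T$ has the Marchenko–Pastur limit [18] and is asymptotically free from $(D_1,D_2)$ [19]. With bars denoting normalised traces, freeness says
$$\overline{D_1f_1(K)D_2f_2(K)}=\langle f_1\rangle\langle f_2\rangle\overline{D_1D_2}+\operatorname{Cov}_\rho(f_1,f_2)\overline{D_1}\,\overline{D_2}+o(1).\tag{12}$$

We make this uniform in the diagonal matrices using concentration at speed $n^2$, as in [20]. On the convex set $\|a\|\le C\sqrt n$, the function $F$ has gradient $O(1/n)$ and Hessian $O(1/n^2)$ for the Frobenius norm. Adding $C\|a\|_F^2/n^2$, which is constant on sign matrices, makes it convex. The sum extends to a convex $O(1/n)$-Lipschitz function of all matrices. Talagrand's inequality bounds any fixed deviation from the median by $4e^{-\kappa n^2}$, whereas a net of the diagonal matrices has only $e^{O(n)}$ points.

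Thus (8) and (12) hold even for weights that depend on $a$. Subtracting the terms $\nu=\mu$ using (K2), and choosing suitable signs for $D_1$, gives (K3). Finally, no point mass solves (8). ∎

## 3. Analytical solution

### 3.1 Effective single-pattern process

For each $N$, choose strategies in $\Omega_N$ and a run of the game, outside a null set of runs. Let $\Pi_N$ be any limit point, as $T\to\infty$, of the empirical law of $\hat r(0),\dots,\hat r(T-1)$. Pass to a subsequence along which Proposition 1 holds and $\Pi_N$ converges weakly. We call the limit $\Pi$ a *limiting histogram*. It comes with the data $\rho$, $\lambda_1$ and $\omega=\langle\lambda\rangle$.

Define
$$h(t)=\langle\lambda e^{-\lambda t}\rangle,\qquad k(t)=\langle\lambda^2e^{-2\lambda t}\rangle,\qquad h_\gamma(t)=e^{\gamma t}h(t),$$
$$\hat h(\gamma)=\int_0^\infty h_\gamma(t)^2dt,\qquad\hat k(\gamma)=\int_0^\infty e^{2\gamma t}k(t)\,dt,$$
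and
$$\gamma_*=\max\{\gamma:\hat k(\gamma)\le1\},\qquad\gamma_0=\min(\lambda_1,\gamma_*).$$
When it is finite, $\hat k(\gamma)=\langle\lambda^2/(2(\lambda-\gamma))\rangle$. The bound $\lambda\ge\lambda_1$ and Jensen's inequality give
$$(1-\omega/2)\lambda_1\le\gamma_*\le(1-\omega/2)\omega.\tag{13}$$
Since $\rho$ is not a point mass, $\hat h(\gamma)<\hat k(\gamma)\le1$ for $\gamma\le\gamma_*$.

Let $M$ be a compensated Poisson process of rate one. Let $\eta$ be an independent centred Gaussian process with
$$\mathbb E\,\eta(t)\eta(t')=\int_{-\infty}^{t\wedge t'}\operatorname{Cov}_\rho\big(\lambda e^{(\gamma-\lambda)(t-u)},\lambda e^{(\gamma-\lambda)(t'-u)}\big)\,du.\tag{14}$$
Its variance is $\hat k(\gamma)-\hat h(\gamma)>0$. For $0<\gamma\le\gamma_*$ and $z\in\mathbb R$, the effective process is
$$X(t)=z+\eta(t)-\int_{-\infty}^th_\gamma(t-u)X(u)\,dM(u).\tag{15}$$
Integrands are always evaluated just before a jump. Because $\hat h(\gamma)<1$, iteration gives a unique adapted solution bounded in $L^2$, and it is stationary. Let $\Pi_{\gamma,z}$ be its one-time law.

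**Theorem 2.** *Assume (A). Every limiting histogram has second moment one and has the form $\Pi=\mathbb E\,\Pi_{\gamma,z}$, for a random pair $(\gamma,z)$ with*
$$\gamma_0\le\gamma\le\gamma_*,\qquad\mathbb E[z^2\mid\gamma]=1-\hat k(\gamma).$$
*If $\lambda_1>\gamma_*$, then $\Pi=\Pi_{\gamma_*,0}$.*

The rest of this section is the proof. We use standard martingale results [21, 22]: the Burkholder–Davis–Gundy (BDG) inequalities, Lenglart's inequality, the martingale central limit theorem, and, for $q\ge2$, the Burkholder–Rosenthal bound
$$\Big\|\int Y\,dM\Big\|_q\le C_q\Big\|\Big(\int Y^2dt\Big)^{1/2}\Big\|_q+C_q\|\text{largest jump}\|_q.\tag{16}$$

### 3.2 Macroscopic dynamics

The maps that (7) induces on the unit sphere converge uniformly as $K(t)\to K$. Apply the martingale law of large numbers to a countable dense set of test functions. Almost surely, every limit point of the empirical law of $(A(t)/|A(t)|,\mu(t))$ is the product of a stationary law $\pi_N$ of the chain with fixed $K$ and the uniform law on patterns. So $\Pi_N$ is the law of $\sqrt PA^\mu$, with $A\sim\pi_N$ and $\mu$ uniform. In particular the $\Pi_N$ are tight.

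From now on $K$ is fixed and time is measured in units of $P$ rounds. Each pattern $\nu$ has an independent rate-one Poisson clock, with compensated process $M_\nu$. When it rings, $A$ becomes $A-Ke_\nu A^\nu$. This leaves the stationary laws unchanged. We start from a unit vector $A(0)\sim\pi_N$. With $y(t)=e^{-Kt}A(0)$ and $H(t)=Ke^{-Kt}$,
$$A(t)=y(t)-\sum_\nu\int_0^tH(t-u)e_\nu A^\nu(u)\,dM_\nu(u).\tag{17}$$

By (K1), the columns of $H(t)$ have bounded norm, and $e^{-Ct}|A(t)|^2$ is a supermartingale. Write $\omega$ also for $K_{\nu\nu}$. A ring of $\nu$ lowers $\mathcal E=A\cdot K^{-1}A$ by $(2-\omega)(A^\nu)^2$, so
$$\sum_{\text{all rings}}(A^\nu)^2\le C,\qquad\mathbb E\int_0^\infty|A(t)|^2dt\le C.\tag{18}$$

**Lemma 2.** *Let $\mathcal K=A(0)\cdot KA(0)$. Then $\mathbb E\mathcal K\le C$, and $\log|A(t)|$ is tight for each $t$. On bounded time intervals, $\mathbb E|A(t)-A(t')|^2\le C|t-t'|^{1/2}$.*

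*Proof.* Since $\log(1+x)\le x$, the drift of $\log|A|^2$ at time zero is at most $-2\mathcal K+C$.

The drift of $\log\mathcal E$ is $\sum_\nu\log(1-j_\nu)$, where $j_\nu=(2-\omega)(A^\nu)^2/\mathcal E\le1-(1-\omega)^2$. Cauchy–Schwarz gives $\sum_\nu j_\nu\le(2-\omega)\mathcal K$. For any set $S$ we have $|A_S|^2\le\|K_{SS}\|\mathcal E\le C|S|^{1/2}\mathcal E$, so only boundedly many $j_\nu$ exceed $\omega/4$. The drift of $\log\mathcal E$ is therefore at least $-(2-\omega/2)\mathcal K-C$.

By stationarity the two drifts have the same mean, which gives $\mathbb E\mathcal K\le C$. It follows that $\mathbb E\log(\mathcal E(0)/\mathcal E(t))\le Ct$. Tightness follows from $\mathcal E(0)\ge1/\mathcal K$, $|A|^2\ge\kappa\mathcal E$ and $\mathbb E|A(t)|^2\le e^{Ct}$.

Finally, $(K^{5/2}e^{-2Ku})_{\nu\nu}\le Cu^{-1/2}$, so (17) gives $\mathbb E[A(t)\cdot K^{1/2}A(t)]\le C$ on bounded intervals. Restart (17) at time $t$ and use $(1-e^{-x})^2\le\sqrt x$. ∎

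Let $m_t$ be the spectral measure of $K$ in the vector $A(t)$. Its total mass is $s(t)=|A(t)|^2$. Let $l_\beta(t)=\max_{|S|\le\beta P}|A_S(t)|^2$ for rational $\beta>0$. By Lemma 2, along a further subsequence these processes converge jointly in finite-dimensional distributions, together with their time integrals. We keep the same symbols for the limits and put
$$l(t)=\lim_{\beta\to0}l_\beta(t).$$
This is the part of the squared demand carried by a vanishing fraction of patterns. We have $s(t)>0$, and the law of $(m_{t+u}/s(t),\,l(t+u)/s(t))_{u\ge0}$ does not depend on $t$.

To analyse $l$, fix $L$ and define the set
$$S=\{\mu:P\sup_{t\ge0}y^\mu(t)^2>L\},$$
which is determined at time zero. Since $\sum_\mu\sup_ty^\mu(t)^2\le1+2\int_0^\infty|y||Ky|\,dt\le1+C\sqrt{\mathcal K}$, we have $\mathbb E|S|\le CP/L$. We write $\approx$ when a difference tends to zero in probability as $N\to\infty$ and then $L\to\infty$.

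Separating the diagonal term in (17) gives
$$A^\mu(t)=y^\mu(t)+\eta^\mu(t)-\int_0^tH_{\mu\mu}(t-u)A^\mu(u)\,dM_\mu(u),\tag{19}$$
where $\eta^\mu$ collects the terms with $\nu\ne\mu$.

**Lemma 3.** *For fixed $L$ and $t$, and $\mu$ uniform, the variables $PA^\mu(t)^2\mathbf 1_{\mu\notin S}$ are uniformly integrable as $N\to\infty$.*

*Proof.* Split $\eta^\mu=\eta_1^\mu+\eta_2^\mu$ according to whether or not $|H_{\mu\nu}(t-u)|\le B/\sqrt P$. By (18) and BDG, $\mathbb E(\sqrt P\eta_1^\mu)^4\le CB^4$.

Each column of $H$ has at most $CP/B^2$ entries above the threshold. So (K2) and dominated convergence give $\sum_\mu\mathbb E\,\eta_2^\mu(t)^2\to0$ as $N\to\infty$ and then $B\to\infty$.

Equation (19) is linear in its input $y^\mu+\eta^\mu$. By (16) and Gronwall's lemma, for $j=2,4$ the solution with input $\xi$ has $j$-th moment at most $C\mathbb E|\xi(t)|^j+C\int_0^t\mathbb E|\xi(u)|^jdu$. Outside $S$, therefore, $\sqrt PA^\mu$ is the sum of a term bounded in $L^4$ and a term arbitrarily small in $L^2$. ∎

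In particular $\max_{\mu\notin S}|A^\mu(t)|\to0$ in probability, and $l(t)\le|A_S(t)|^2$ in the joint limit. Conversely, $|A_S|^2\le l_\beta$ whenever $|S|\le\beta P$. Thus $|A_S(t)|^2$ tends to $l(t)$ in the double limit.

**Lemma 4.** *Fix $t$ and write $A(t)=Y'+Y''$, where $Y''$ collects the terms $\nu\notin S$ of (17). Then $Y''_S\approx0$, and for $f\in\mathcal C$,*
$$A(t)\cdot f(K)A(t)\approx Y'\cdot f(K)Y'+\int_0^t\big\langle f\lambda^2e^{-2\lambda(t-u)}\big\rangle|A_{S^c}(u)|^2du.\tag{20}$$

*Proof.* Stopping the integrals at $u\le t$ defines martingales $Y'(u)$ and $Y''(u)$ without common jumps. Let $Y$ be their sum. Itô's isometry and (K2), applied to the sets $S\cup\{\nu\}$, give
$$(f_1(K)Y''(u))_S\approx0\qquad(f_1\in\mathcal C).\tag{21}$$

Abbreviate $f=f(K)$ and $H=H(t-u)$. By Itô's formula, the value of $Y\cdot fY-Y'\cdot fY'$ at time $t$ is
$$2\int Y\cdot f\,dY''+2\int Y''\cdot f\,dY'+\sum_{\nu\notin S}\int(HfH)_{\nu\nu}(A^\nu)^2(dM_\nu+du).$$
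Up to constants, the predictable variations of the three martingale terms have densities at most
$$\sum_{\nu\notin S}(A^\nu)^2(HfY)_\nu^2,\qquad\sum_{\nu\in S}(A^\nu)^2(HfY'')_\nu^2,\qquad\sum_{\nu\notin S}(A^\nu)^4.$$
For each $u<t$, the first and third are $\approx0$ by Lemma 3, and the second by (21). All three are bounded by $C\sup_{u\le t}(|A|+|Y|+|Y''|)^4$, which is tight. The martingale terms are therefore negligible by Lenglart's inequality. Applying (K2) to the remaining term gives (20). ∎

### 3.3 Absence of localisation

The key point is that localised demand is regenerated through the kernel $h^2$, whereas extended demand is regenerated through the strictly larger kernel $k$.

**Lemma 5.** *For every $t$, $l(t)=0$ almost surely.*

*Proof.* *The localised part decays quickly.* By (K2), $|y_S(t)|^2\le\|(e^{-2Kt})_{SS}\|\approx\langle e^{-2\lambda t}\rangle$. Also, uniformly in $\nu$, $\sum_{\mu\in S}H_{\mu\nu}(u)^2\approx h(u)^2\mathbf 1_{\nu\in S}$.

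Let $\phi(t)=\limsup_L\limsup_N\mathbb E|A_S(t)|^2$. Itô's isometry gives $\phi\le\lambda_1^{-2}k+h^2*\phi$, where $*$ is convolution on $[0,t]$. Since $\mathbb E\,l\le\phi$,
$$\mathbb E\int_0^\infty e^{2\gamma_*t}l(t)\,dt\le\frac{\lambda_1^{-2}}{1-\hat h(\gamma_*)}<\infty.\tag{22}$$

*The extended part does not vanish.* Put $U=K^{-1}A$. The coordinate $U^\nu$ changes only at rings of $\nu$, and then by $-A^\nu$. Consider the event that $s=l$ almost everywhere. There $\int_0^t|A_{S^c}|^2du$ vanishes in the limit, so by Lenglart's inequality the limit of $|U_{S^c}(t)|$ is constant in time.

On the same event, (K2) shows that for almost every $t$ the square of this limit is $\operatorname{Var}_\rho(1/\lambda)\,s(t)$. So $s$ is a positive constant, contradicting (18). Almost surely, then, $s-l$ is not almost everywhere zero.

*The extended part decays slowly.* Take $f=1$ in (20) and use $|Y'|^2\ge|Y'_S|^2\approx|A_S(t)|^2$. This gives
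$$s-l\ge k*(s-l).$$
The function $\tilde s=k*(s-l)$ is continuous and eventually positive, and it satisfies $s\ge\tilde s\ge k*\tilde s$.

For $\gamma>\gamma_*$, choose $0<u_0<u_1$ with $\int_{u_0}^{u_1}e^{2\gamma u}k(u)\,du\ge1$. Then $e^{2\gamma t}\tilde s(t)$ is at least its own minimum over $[t-u_1,t-u_0]$, so it is eventually bounded below by a positive number. Hence
$$s(t)\ge e^{-2\gamma_*t-o(t)}\quad\text{almost surely}.\tag{23}$$

*Comparison.* Put $F(t)=\int_t^\infty e^{2\gamma_*u}l(u)\,du$. The events $\{F(t)>0\}$ decrease and have equal probability, so they coincide almost surely.

On this common event, $\log(F(j)/F(j+1))$ is a stationary nonnegative sequence. It is not identically zero, because $F(t)\to0$ by (22). By the ergodic theorem, $F(j)$ decays exponentially. But $e^{2\gamma_*j}s(j)/F(j)$ is stationary on this event, hence tight. This contradicts (23), so the event is null. Stationarity gives the claim at every fixed $t$. ∎

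### 3.4 Fixed point analysis

Lemma 5 gives $Y'\approx y(t)$, and (20) becomes a closed equation. Extend the limit process to negative times by stationarity. For $t_0<t$,
$$m_t(d\lambda)=e^{-2\lambda(t-t_0)}m_{t_0}(d\lambda)+\lambda^2\rho(d\lambda)\int_{t_0}^te^{-2\lambda(t-u)}s(u)\,du.\tag{24}$$

As $t_0\to-\infty$, the measure $e^{2\lambda t_0}m_{t_0}$ decreases to a limit $\bar m$. On the event $\bar m\ne0$, the probability measure proportional to $e^{-2\lambda t}\bar m$ is stationary in $t$. Its mean strictly decreases unless it is a point mass. Therefore $\bar m=w\delta_\gamma$, where $w\ge0$ and $\gamma\ge\lambda_1$ if $w>0$. Taking total masses,
$$s(t)=we^{-2\gamma t}+\int_0^\infty k(u)s(t-u)\,du.$$

By Deny's theorem [23], every nonnegative continuous solution of the homogeneous equation on $\mathbb R$ is a mixture of exponential solutions. Here this means a multiple of $e^{-2\gamma_*t}$, and the multiple is zero unless $\hat k(\gamma_*)=1$. If $w=0$ this determines $s$, and we set $\gamma=\gamma_*$.

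If $w>0$, iteration shows that $\hat k(\gamma)<1$ and that $s$ is $we^{-2\gamma t}/(1-\hat k(\gamma))$ plus a nonnegative homogeneous solution. The latter must vanish, since otherwise the stationary process $s(t+1)/s(t)$ would be strictly monotone.

In both cases $\gamma_0\le\gamma\le\gamma_*$ and
$$s(t)=e^{-2\gamma t},\qquad m_0=(1-\hat k(\gamma))\,\delta_\gamma+\frac{\lambda^2}{2(\lambda-\gamma)}\,\rho.\tag{25}$$
If $\lambda_1>\gamma_*$, only $w=0$ is possible, so $\gamma=\gamma_*$ and $\hat k(\gamma_*)=1$.

Equation (25) also gives $\int\lambda^{-1}dm_0=(2-\omega)/(2\gamma)$. Thus $\gamma$ is the limit of a quantity determined by $A(0)$.

### 3.5 Stationary law of a single pattern

Choose $\mu$ uniformly. Condition on $\mu$, on $A(0)$ and on the whole path of $M_\mu$. The other processes $M_\nu$ remain martingales. The predictable covariation of $\sqrt P\eta^\mu(t)$ and $\sqrt P\eta^\mu(t')$ is
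$$\int_0^{t\wedge t'}\sum_{\nu\ne\mu}H_{\mu\nu}(t-u)H_{\mu\nu}(t'-u)\,PA^\nu(u)^2\,du.$$
By Lemma 5 and the bound on the columns of $H$, truncating $PA^\nu(u)^2$ at a large level causes a small error on average over $\mu$. By (K3) and (25), the covariation is therefore asymptotically
$$\int_0^{t\wedge t'}\operatorname{Cov}_\rho\big(\lambda e^{-\lambda(t-u)},\lambda e^{-\lambda(t'-u)}\big)e^{-2\gamma u}du.$$

The Lindeberg condition follows from the splitting in Lemma 3. Indeed, $\eta_2$ is small in mean square, while the jumps of $\sqrt P\eta_1^\mu$ are at most $B|A^\nu|$, and $\max_\nu|A^\nu(u)|\to0$. By the martingale central limit theorem, $\sqrt Pe^{\gamma t}\eta^\mu(t)$ converges in finite-dimensional distributions to a process $\tilde\eta$. Given $\gamma$, this process is Gaussian and independent of the conditioning variables. Its covariance is (14) with lower limit zero.

Take a joint subsequential limit $\tilde y(t)$ of $\sqrt Pe^{\gamma t}y^\mu(t)$. By Lemma 2 and $|\partial_tH_{\mu\mu}|\le C$, the rescaled inputs of (19) are equicontinuous in mean square. We may therefore approximate them by step functions, for which the solution is a continuous function of finitely many input values and the ring times. Since $H_{\mu\mu}\to h$, the process $\sqrt Pe^{\gamma t}A^\mu(t)$ converges to the solution of
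$$\tilde X(t)=\tilde y(t)+\tilde\eta(t)-\int_0^th_\gamma(t-u)\tilde X(u)\,dM(u).$$
By stationarity and (25), $\tilde X(t)$ has law $\Pi$ for every $t$. By Lemma 5, $\mathbb E[\tilde X(t)^2\mid\gamma]=1$.

Now let $t\to\infty$. Fatou's lemma gives
$$\mathbb E|\tilde y(t)-\tilde y(t')|^2\le\mathbb E\int\big(e^{(\gamma-\lambda)t}-e^{(\gamma-\lambda)t'}\big)^2m_0(d\lambda).$$
As $m_0$ is supported on $[\gamma,\infty)$, $\tilde y(t)$ converges in $L^2$ to a variable $z$. Adding an independent contribution from negative times turns $\tilde\eta$ into $\eta$, with an error that vanishes in $L^2$ as $t\to\infty$.

Since $\hat h(\gamma)\le\hat h(\gamma_*)<1$, the $L^2$ distance between $\tilde X(t)$ and the solution of (15) tends to zero. Hence $\Pi=\mathbb E\,\Pi_{\gamma,z}$. Taking second moments in (15) gives $1=\mathbb E[z^2\mid\gamma]+\hat k(\gamma)$. This proves Theorem 2. ∎

## 4. Stylised facts

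The tail is governed by the random response function of the effective process,
$$G(t)=h(t)-\int_0^th(t-u)G(u)\,dM(u).\tag{26}$$
We show below that $G\ge0$ and that the following limit exists:
$$\Lambda(q)=-\lim_{t\to\infty}\frac1t\log\mathbb E\,G(t)^q,\qquad\zeta(\gamma)=\sup\{q>0:\Lambda(q)\ge\gamma q\}.$$

**Theorem 3.** *Assume (A), and let $\Pi$ be a limiting histogram.*

*(i) For every $0<\gamma\le\gamma_*$ and $z\in\mathbb R$, we have $2<\zeta(\gamma)\le1/\gamma$ and*
$$\Pi_{\gamma,z}(|X|>x)=x^{-\zeta(\gamma)+o(1)}\qquad(x\to\infty).$$

*(ii) The histogram satisfies*
$$x^{-\zeta(\gamma_0)-o(1)}\le\Pi(|X|>x)\le x^{-2},$$
*where $\zeta(\gamma_0)\le2/\lambda_1$ is bounded in terms of $\alpha,p,\varepsilon$. If $\lambda_1>\gamma_*$, then $\Pi(|X|>x)=x^{-\zeta(\gamma_*)+o(1)}$.*

*(iii) For fixed $p,\varepsilon\in(0,1)$, both (A) and $\lambda_1>\gamma_*$ hold for all sufficiently small $\alpha$, and $\zeta(\gamma_*)\to2$ as $\alpha\to0$. For fixed $p$ and $\alpha<\alpha_c$, $\zeta(\gamma_*)\to\infty$ as $\varepsilon\to0$. Both limits are uniform over limiting histograms.*

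### 4.1 The tail exponent

*Step 1: positivity of the response.* In $L^2(\rho)$ let $f=\sqrt\lambda$ and $\mathsf L=\lambda-f\otimes f$. By Cauchy–Schwarz $\mathsf L\succeq0$, and $\mathsf L\lambda^{-1/2}=0$. Therefore $R(t)=(f,e^{-t\mathsf L}f)$ satisfies
$$\lambda_1\le1/\langle\lambda^{-1}\rangle\le R(t)\le\omega.\tag{27}$$
Let $\Phi_{u,t}$ evolve by the semigroup $e^{-t\mathsf L}$ between rings and apply $1-f\otimes f$ at each ring in $(u,t]$. It is a contraction. Variation of constants shows that $(f,\Phi_{0,t}f)$ solves (26), so it equals $G(t)$. Put
$$Q(u,t)=e^{\gamma(t-u)}(f,\Phi_{u,t}f)/\omega.$$
We claim that
$$Q\ge0,\qquad Q(t_0,t)\ge Q(t_0,u)\,Q(u,t)\quad(t_0\le u\le t).\tag{28}$$

All these quantities are polynomials in values of $R$. By approximation we may thus assume that the spectral measure of $\mathsf L$ in $f$ has finite support. On the cyclic subspace of $f$, the operator $\mathsf L$ is then a Jacobi matrix with first basis vector $f/\sqrt\omega$. Choose the signs of the basis so that its off-diagonal entries are nonpositive. Both $e^{-t\mathsf L}$ and $1-f\otimes f=\operatorname{diag}(1-\omega,1,\dots,1)$ then have nonnegative entries. The inequalities (28) are statements about the $(1,1)$ entries of products of such matrices, and they follow at once.

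Thus $\mathbb E\,Q(0,t)^q$ is supermultiplicative. Hence $\Lambda(q)$ exists and
$$\mathbb E\,Q(0,t)^q\le e^{(\gamma q-\Lambda(q))t}.\tag{29}$$
By (27), if there is no ring in $(u,t]$, then
$$Q(u,t)\ge\lambda_1e^{\gamma(t-u)}.\tag{30}$$

*Step 2: the running maximum.* We use a restart argument of a kind known for directed polymers [24]. Let $\Gamma=\sup_tQ(0,t)$. Restarting at first passage times and using (28),
$$\mathbb P(\Gamma>xx')\ge\mathbb P(\Gamma>x)\,\mathbb P(\Gamma>x')\qquad(x,x'>1).$$
By Fekete's lemma, $\mathbb P(\Gamma>x)=x^{-\zeta'+o(1)}$ for some $\zeta'$. By (30), $\zeta'\le1/\gamma$.

If $q<\zeta'$, then $\mathbb E\,\Gamma^q<\infty$, and so $\Lambda(q)\ge\gamma q$.

Conversely, suppose $\Lambda(q)\ge\gamma q$, and let $\pi=\mathbb P(\sup_{t\le T}Q(0,t)>x)$. With probability at least $\pi^j$, the process reaches $x^j$ by time $jT$. If no ring follows within unit time, it is still at least $\lambda_1x^j$ at the next integer time. Summing (29) over integer times gives
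$$e^{-1}\lambda_1^q(x^q\pi)^j\le jT+2\qquad\text{for all }j.$$
Thus $\pi\le x^{-q}$ for all $T$, and $q\le\zeta'$. We conclude that $\zeta'=\zeta(\gamma)$, which we abbreviate to $\zeta$.

*Step 3: $\zeta>2$.* Consider the map $Y\mapsto\int_0^th_\gamma(t-u)Y(u)\,dM(u)$. Regard it as acting from predictable processes in $L^q$ of the measure $\mathbb P\otimes h_\gamma(t-u)^2du/\hat h(\gamma)$ to $L^q(\mathbb P)$. For $q=2$ its norm is $\hat h(\gamma)^{1/2}<1$. For $q>2$, (16) and $h_\gamma\le1$ bound its norm by
$$C_q\,\hat h(\gamma)^{1/q}.\tag{31}$$
By Riesz–Thorin interpolation, the norm is below one, uniformly in $t$, for some $q>2$. Whenever this holds, (26) gives $\sup_t\|Q(0,t)\|_q<\infty$, and so $q\le\zeta$.

*Step 4: the upper bound.* Expand (15) and (26) in iterated integrals and reverse time. With $\xi=z+\eta$, this shows that $\Pi_{\gamma,z}$ is the law of the terminal value of
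$$Z_t=\xi(0)-\omega\int_0^t\xi(u)\,Q(0,u)\,dM(u).$$
This is a martingale when all of $\xi$ is revealed at time zero.

Let $2\le q<\zeta$. For $\epsilon>0$ put $Q_\epsilon(t)=e^{-\epsilon t}Q(0,t)$, and define
$$I=\int_0^\infty Q_\epsilon\,dt\le\Gamma/\epsilon,\qquad W=\int_0^\infty Q_\epsilon\,dM.$$
Integrating (26) gives $I=(\omega^{-1}-W)\int_0^\infty h_{\gamma-\epsilon}\,dt$. The last integral is at most $\langle\lambda/(\lambda-\gamma)\rangle\le2/\lambda_1$. Since $\int Q_\epsilon^2\,dt\le\Gamma I$, (16) yields
$$\|W\|_q\le C\|\Gamma\|_q^{1/2}(1+\|W\|_q)^{1/2}+C\|\Gamma\|_q.$$

The left side is finite, so it is bounded uniformly in $\epsilon$. By BDG and monotone convergence, $\sum_jQ(0,t_j-)^2\in L^{q/2}$, where the $t_j$ are the ring times. The Gaussian process $\xi$ is stationary and independent of the rings. Conditional Minkowski therefore gives $\sum_j\xi(t_j)^2Q(0,t_j-)^2\in L^{q/2}$. By BDG, $Z_\infty\in L^q$ for every $q<\zeta$, and Markov's inequality gives the upper bound in (i).

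*Step 5: the lower bound.* Suppose $Q(0,\cdot)$ passes the level $Cx$, and let $t$ be the next ring. By (28) and (30), $Z$ then jumps by at least $C\lambda_1x|\xi(t)|$. The variable $\xi(t)$ is a nondegenerate Gaussian independent of the rings. Hence
$$\mathbb P(\sup_t|Z_t|\ge2x)\ge x^{-\zeta-o(1)}.$$
For $2\le q<\zeta$, the inequalities of Doob and Hölder give
$$x\,\mathbb P(\sup_t|Z_t|\ge2x)\le\mathbb E\big[|Z_\infty|;|Z_\infty|>x\big]\le\|Z_\infty\|_q\,\mathbb P(|Z_\infty|>x)^{1-1/q}.$$
Thus $\mathbb P(|Z_\infty|>x)\ge x^{-(\zeta-1)q/(q-1)-o(1)}$. Letting $q\uparrow\zeta$ proves (i).

For (ii), note that $\zeta(\gamma)$ is nonincreasing in $\gamma$. If $q>\zeta(\gamma_0)$, then (i), Theorem 2 and Fatou's lemma give $x^q\Pi(|X|>x)\to\infty$. The remaining statements follow from Chebyshev's inequality, (13), (K1) and the last sentence of Theorem 2. ∎

### 4.2 Dependence on the model parameters

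It remains to prove (iii). Fix $p$ and $\varepsilon$, and choose $\alpha'$ for which (A) holds. A game with $\alpha<\alpha'$ can be realised as the first rows of a game at $\alpha'$. The same vector $x$ and the same bound (4) then apply. Thus $\ell$ and $|\theta|$ are bounded independently of $\alpha$.

Identity (11) also holds when $S$ is the set of all patterns, $\ell'=\ell$ and $c_i'=e^{-\ell}$. With high probability $|a\mathbf 1|,|b|\le2\sqrt{PN}$, so
$$\sum_i(c_i-e^{-\ell})(\log c_i+\ell)\le C\sqrt\alpha\,N.$$
Let $o(1)$ now refer to $N\to\infty$ followed by $\alpha\to0$. We obtain $n^{-1}\sum_i|c_i-e^{-\ell}|=o(1)$. In particular $\omega$ stays bounded away from zero, and there is a set $J$ of $o(1)n$ agents with
$$K\succeq(1-o(1))\frac\omega n\sum_{i\notin J}a_ia_i^T.$$

With high probability, $aa^T\succeq(1-o(1))nI$, by Hanson–Wright and a net. Also $\|\sum_{i\in J}a_ia_i^T\|=o(1)n$ uniformly in such $J$, by the norm bound of Section 2.2. We include these events in $\Omega_N$. Then $\lambda_1=\omega-o(1)$, and (13) gives
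$$\gamma_*=\omega(1-\omega/2)+o(1)<\lambda_1.$$

By (27), $R=\omega-o(1)$ uniformly in time. Hence $G(1)/\omega=(1-\omega)^{\mathcal N}+o(1)$ in probability, where $\mathcal N$ is Poisson with mean one. By (29),
$$\Lambda(q)\le1-(1-\omega)^q+o(1).$$
For $q>2$, strict concavity in $q$ gives $1-(1-\omega)^q<q\,\omega(1-\omega/2)$. So $\Lambda(q)<\gamma_*q$ for small $\alpha$, and $\zeta(\gamma_*)\le q$ by Step 2. Thus $\zeta(\gamma_*)\to2$.

Finally, (8) gives $\langle\lambda/(\lambda-\gamma_*)\rangle\le1/\delta$. Consequently
$$\hat h(\gamma_*)\le\omega\int_0^\infty h_{\gamma_*}\,dt\le\varepsilon/\delta.$$
For any fixed $q$, the bound (31) is below one when $\varepsilon$ is small. Hence $\zeta(\gamma_*)\to\infty$ as $\varepsilon\to0$. ∎

## 5. Discussion and concluding remarks

Under (A), the question of [5] has two answers. The amplitude of the returns is transient, because the market reaches an absorbing state. The fat tails of the standardised returns are neither transient nor a finite-size effect. They require no tuning to the critical point and no endogenous information, since the Poisson gaps between occurrences of a pattern are enough. The batch dynamics averages over those gaps, and correspondingly the exponents $\zeta(\gamma)$ diverge as $\varepsilon\to0$.

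Once $K$ is fixed, the proofs of Theorem 2 and Theorem 3(i)–(ii) use only (K1)–(K3). They therefore also describe the normalised residuals of randomised coordinate descent and Kaczmarz iterations for any matrices with these properties.

Several questions remain open.

- When $\lambda_1\le\gamma_*$, we have the exact exponent of each component $\Pi_{\gamma,z}$, but only the bounds of Theorem 3(ii) for their mixture. A matching upper bound would require the law of $\gamma$ and tail estimates for the static field $z$, which is built from the lowest eigenvectors of $K$.
- The limits are taken along subsequences, and we have not shown that $\ell$, and with it $\rho$, is self-averaging.
- The threshold $\varepsilon_0$ is sufficient for absorption, and we do not claim that it is sharp.
- The return distribution for $\alpha\ge\alpha_c$, and games with several strategies per agent, are not covered by our results.

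## References

[1] D. Challet and Y.-C. Zhang, *Physica A* **246** (1997) 407.

[2] A. C. C. Coolen, *The Mathematical Theory of Minority Games*, Oxford University Press, 2005.

[3] D. Challet and M. Marsili, *Phys. Rev. E* **68** (2003) 036132.

[4] D. Challet, A. Chessa, M. Marsili and Y.-C. Zhang, From Minority Games to real markets, *Quant. Finance* **1** (2001) 168.

[5] T. Galla and Y.-C. Zhang, Minority games, evolving capitals and replicator dynamics, arXiv:0908.2347.

[6] F. Patzelt, Instability and Information, arXiv:1511.03732.

[7] R. Cont, *Quant. Finance* **1** (2001) 223.

[8] H. Kesten, *Acta Math.* **131** (1973) 207.

[9] W. J. Reed and B. D. Hughes, *Phys. Rev. E* **66** (2002) 067103.

[10] F. Patzelt and K. Pawelzik, Unstable price dynamics as a result of information absorption in speculative markets, arXiv:1211.6695.

[11] C. Paquette, K. Lee, F. Pedregosa and E. Paquette, SGD in the large: average-case analysis, asymptotics, and stepsize criticality, arXiv:2102.04396.

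[12] Z. Fan and L. Wang, High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models, arXiv:2601.21093.

[13] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, *Adv. Math.* **195** (2005) 491.

[14] S. Oymak and J. A. Tropp, Universality laws for randomized dimension reduction, with applications, arXiv:1511.09433.

[15] J. Kivinen and M. K. Warmuth, *Inform. Comput.* **132** (1997) 1.

[16] S. Pesme, L. Pillaud-Vivien and N. Flammarion, Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity, *NeurIPS* 2021.

[17] M. Rudelson and R. Vershynin, *Electron. Commun. Probab.* **18** (2013), no. 82.

[18] V. A. Marchenko and L. A. Pastur, *Math. USSR Sb.* **1** (1967) 457.

[19] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010, Section 5.4.

[20] A. Guionnet and O. Zeitouni, *Electron. Commun. Probab.* **5** (2000) 119.

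[21] D. L. Burkholder, *Ann. Probab.* **1** (1973) 19.

[22] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[23] J. Deny, Sur l'équation de convolution μ = μ∗σ, *Séminaire Brelot–Choquet–Deny* **4** (1959–60), exposé 5.

[24] S. Junk, *Commun. Math. Phys.* **389** (2022) 1087.
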